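\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{convassumption}{Convergence Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of the Limit Theorem for Causal Effects\\ on Spending Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A credit line can change the whole distribution of the amounts that a consumer spends. Li et al.\ estimate such effects by double machine learning (DML). Their main theorem gives the convergence rate of the estimator and its Gaussian limit. We prove this theorem in about a page, with no auxiliary lemmas. The proof writes each summand of the estimator as the potential outcome plus a product of two residuals. The residuals are conditionally independent, which gives the bias, and one of them is bounded, which controls the variance. Both assertions then follow from a single expansion. The argument also removes the fourth moments, the uniform consistency and the balanced folds required by the original statement.
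\end{abstract}

\section{Introduction}
An online shopper places many orders, and the amounts paid form a \textbf{\textit{spending distribution}}. A larger credit line may shift this distribution or may stretch only its upper tail. To tell these responses apart, Li et al.~\cite{li} estimate the Wasserstein barycenter of the spending distributions under each credit line. Their Theorem~1 states that the DML estimator has error
\[
O_P\big(N^{-1/2}+N^{-1/2}\rho_\pi+N^{-1/2}\rho_m+\rho_\pi\rho_m\big),
\]
where $\rho_\pi$ and $\rho_m$ are the errors of the fitted propensity score and outcome regression. It also states that the estimator is asymptotically Gaussian when $\rho_\pi\rho_m=o(N^{-1/2})$.

The original proof divides the error into five terms. It subdivides three of them and estimates the pieces separately, using fourth moments and two imported lemmas. This leads us to ask: \textit{how much of that decomposition does the theorem need?}

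In this paper, we keep the fitted functions together. Up to the error made in observing a unit's distribution, each summand of the estimator is
\[
\text{potential outcome}\;+\;(\text{treatment residual})\times(\text{outcome residual}).
\]
It is enough to compare the fitted product with the true product. Our contributions are as follows:
\begin{itemize}
\item We prove both assertions from one second-moment bound on the difference of these products. The variance needs only a qualitative estimate, so we compute no rate for it.
\item We need no separate term for the fact that the regression is trained on estimated outcomes. That term has a long treatment in~\cite{li}. Here it costs one triangle inequality.
\item We use weaker hypotheses. Beyond elementary probability, we cite only the quantile formula for the Wasserstein metric and the central limit theorem for i.i.d.\ Hilbert-valued variables. The original proof uses both.
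\end{itemize}

\section{Related Work}
The DML estimator is a cross-fitted form of the augmented weighting estimator of Robins, Rotnitzky and Zhao~\cite{rrz}. For scalar outcomes, Chernozhukov et al.~\cite[Theorem~5.1]{dml} obtain its limit from a general theory of orthogonal scores. Two shorter arguments are standard. Wager~\cite{wager} expands the gap between the fitted and oracle estimators into three sums and bounds each one. Kennedy~\cite{kennedy} separates an empirical process term from a second-order remainder, leaving the mean-square convergence of the fitted score to be verified in each application. Recent direct proofs for scalar targets include \cite[Theorem~A.4]{souto} and \cite[Proposition~2]{federated}.

The closest results for function-valued outcomes are those of Martinez-Taboada, Ramdas and Kennedy~\cite[Theorem~C.10]{mrk} and Luedtke and Chung~\cite{lc}, who extend the second argument to Hilbert spaces. Souto and Diamantis~\cite[Proposition~4.3]{sd} give the bias bound in Banach spaces. In these results the outcome is observed exactly. Lin, Kong and Wang~\cite{lin} introduced the Wasserstein setting with estimated outcomes, and Li et al.~\cite{li} extended it to several treatments.

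Our ingredients are classical. Conditioning on the training folds and bounding the bias by Cauchy--Schwarz are standard in the works above. The product identity is the usual way of explaining double robustness; see Lunceford and Davidian~\cite{ld}. Our simplification is to run the entire proof through that identity. It yields the centring of the limit, the bias and the convergence of the fitted score in a line or two each. Table~\ref{tab} compares the arguments.

\begin{table}[ht]
\centering\small
\caption{Three routes to the limit theorem.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & This paper & Li et al.~\cite{li} & Standard route~\cite{kennedy,mrk}\\
\midrule
Remainders caused by fitted functions & one & three & two\\
Auxiliary lemmas & none & two, imported & empirical process lemma\\
Convergence of the fitted score & from second moments & from fourth moments & a hypothesis\\
Estimated outcomes & covered & covered & not covered\\
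\bottomrule
\end{tabular}
\end{table}

\section{Causal Inference Framework}
Let $\mathcal I\subset\mathbb R$ be an interval. Let $\mathcal W_2(\mathcal I)$ be the set of distributions on $\mathcal I$ with a finite second moment, with the $2$-Wasserstein metric $\mathbb D_2$. A distribution $\lambda$ has a quantile function $\lambda^{-1}$, which lies in $\mathcal H=L^2(0,1)$. As in~\cite{li}, $\|\cdot\|$ is the norm of $\mathcal H$, and we take weak convergence in that norm.

A unit has a \textit{treatment} $D\in\{d^1,\dots,d^r\}$, \textit{covariates} $\X$ with law $F_\X$, \textit{potential outcomes} $\Y(d^i)\in\mathcal W_2(\mathcal I)$ and an \textit{outcome} $\Y$. The triples $(D_s,\X_s,\Y_s)$, $1\le s\le N$, are i.i.d.\ copies of $(D,\X,\Y)$. Symbols without the index $s$ refer to a unit independent of the sample. For a real- or $\mathcal H$-valued function $g$, put $\tn{g}^2=\int\|g(\mathbf x)\|^2\,dF_\X(\mathbf x)$. For a possibly random rate $r_N$, the notation $T_N=O_P(r_N)$ means that $\|T_N\|\le\xi_Nr_N$ with $\xi_N$ bounded in probability.

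We use two textbook facts.
\begin{description}
\item[(F1)] For $\lambda_1,\lambda_2\in\mathcal W_2(\mathcal I)$, we have $\mathbb D_2(\lambda_1,\lambda_2)=\|\lambda_1^{-1}-\lambda_2^{-1}\|$ \cite[Theorem~2.18]{villani}.
\item[(F2)] If $\psi_1,\psi_2,\dots$ are i.i.d.\ in a separable Hilbert space, with $\E\psi_1=0$ and $\E\|\psi_1\|^2<\infty$, then $N^{-1/2}\sum_{s\le N}\psi_s$ converges weakly to the centred Gaussian element with the covariance of $\psi_1$ \cite[Example~1.8.5]{vw}.
\end{description}

\subsection{Causal Assumptions}
For every $i$ we assume (1) \textit{Consistency}: $\Y=\Y(d^i)$ on $\{D=d^i\}$; (2) \textit{Ignorability}: $\Y(d^i)$ and $D$ are independent given $\X$; (3) \textit{Overlap}: $\mathbb P\{D=d^i\mid\X\}>0$ a.s. We also assume $\E\|\Y(d^i)^{-1}\|^2<\infty$. From now on we fix $i$, omit the subscript $d^i$, and write
\[
A=\mathbf 1_{\{D=d^i\}},\qquad Z=\Y(d^i)^{-1},\qquad \pi(\X)=\E[A\mid\X],\qquad m(\X)=\E[\Y^{-1}\mid D=d^i,\X].
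\]

\subsection{Causal Quantities on Distributions}
\begin{definition}
The causal map of $d^i$ is $\bigtriangleup=\mu^{-1}$, where $\mu$ minimizes $\E[\mathbb D_2(\Y(d^i),v)^2]$ over $v\in\mathcal W_2(\mathcal I)$.
\end{definition}

The next proposition is known~\cite{lin,li}. We prove it in Appendix~\ref{app:prop}, so that nothing below depends on those papers.

\begin{proposition}\label{prop}
We have (1) $\bigtriangleup=\E Z$ and (2) $m(\X)=\E[Z\mid\X]$.
\end{proposition}

\subsection{Estimator}
Fix $K\ge2$ and a non-random partition of the units into folds $\mathcal D_1,\dots,\mathcal D_K$ of sizes $N_1,\dots,N_K$. Each $\Y_s$ is available through an estimate $\hat\Y_s$. The units outside $\mathcal D_k$ are used to fit $\hat\pi^k$ and $\hat m^k$. The regression that would have been fitted from their true outcomes is denoted by $\tilde m^k$. As in~\cite{li}, cross-fitting means that these three functions are jointly independent of the triples in $\mathcal D_k$. The DML estimator is
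\begin{equation}\label{eq:est}
\hat\bigtriangleup_{DML}=\frac1N\sum_{k=1}^K\sum_{s\in\mathcal D_k}\Big[\hat m^k(\X_s)+\frac{A_s}{\hat\pi^k(\X_s)}\big(\hat\Y_s^{-1}-\hat m^k(\X_s)\big)\Big].
\end{equation}

\subsection{Theory}
The rates of~\cite{li}, taken over all folds, are
\[
\rho_\pi=\max_k\Big(\int|\hat\pi^k-\pi|^4\,dF_\X\Big)^{1/4},\qquad
\rho_m=\max_{k,j}\tn{\tilde m^k_{d^j}-m_{d^j}}.
\]
We use only the inequalities $\tn{\hat\pi^k-\pi}\le\rho_\pi$ and $\tn{\tilde m^k-m}\le\rho_m$. We impose the following conditions for every $k$. Appendix~\ref{app:ass} checks that the hypotheses of~\cite{li} imply them.

\begin{convassumption}\label{c1}
$\max_{s\le N}\E[\mathbb D_2(\hat\Y_s,\Y_s)]=o(N^{-1/2})$.
\end{convassumption}
\begin{convassumption}\label{c2}
(a) For a constant $\epsilon>0$, almost surely $\epsilon\le\hat\pi^k\le1$. (b) $\tn{\hat\pi^k-\pi}=o_P(1)$ and $\tn{\tilde m^k-m}=o_P(1)$.
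\end{convassumption}
\begin{convassumption}\label{c3}
$\tn{\hat m^k-\tilde m^k}=O_P(N^{-1/2})$.
\end{convassumption}

\begin{theorem}\label{thm}
Let $\psi=m(\X)+A(\Y^{-1}-m(\X))/\pi(\X)-\bigtriangleup$. Under Convergence Assumptions \ref{c1}--\ref{c3},
\begin{equation}\label{eq:main}
\Big\|\hat\bigtriangleup_{DML}-\bigtriangleup-\frac1N\sum_{s=1}^N\psi_s\Big\|=O_P(\rho_\pi\rho_m)+o_P(N^{-1/2}).
\end{equation}
Consequently:
\begin{enumerate}
\item $\|\hat\bigtriangleup_{DML}-\bigtriangleup\|=O_P(N^{-1/2}+N^{-1/2}\rho_\pi+N^{-1/2}\rho_m+\rho_\pi\rho_m)$.
\item If $\rho_\pi\rho_m=o_P(N^{-1/2})$, then $\sqrt N(\hat\bigtriangleup_{DML}-\bigtriangleup)$ converges weakly in $\mathcal H$ to the centred Gaussian process with covariance $\E[\psi(t)\psi(u)]$.
\end{enumerate}
\end{theorem}

Assertions 1 and 2 are those of \cite[Theorem~1]{li}. The proof is in Appendix~\ref{app:thm}. If the conditions of Assertion~2 hold for every treatment, then \eqref{eq:main} and (F2) in $\mathcal H^r$ give joint convergence. This covers the causal effect maps $\bigtriangleup_{d^i}-\bigtriangleup_{d^j}$ as well.

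\section{Conclusion}
We have derived the rate and the Gaussian limit of the distribution-valued DML estimator from one expansion. The fitted functions enter through a single product of residuals, whose mean factorizes given the covariates and whose first factor is bounded. Second moments and mean-square consistency therefore suffice. With continuous treatments, kernel weights make the first factor grow as the bandwidth shrinks, so the variance step would have to be adapted.

\appendix
\section{Convergence Assumptions}\label{app:ass}
We compare our conditions with those in Appendix~D of~\cite{li}, which carry the same numbers.
\begin{description}
\item[Assumption 1] There, the conditional mean and variance of $\mathbb D_2^2(\hat\Y_s,\Y_s)$ given $\Y_s$ are uniformly $O(\alpha_N^2)$ and $O(\nu_N^4)$. For the theorem, $\alpha_N$ and $\nu_N$ are required to be $o(N^{-1/2})$. Jensen's inequality gives $\max_s\E[\mathbb D_2(\hat\Y_s,\Y_s)]=O(\alpha_N)$, which implies our condition.
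\item[Assumption 2] There, $\epsilon<\hat\pi^k<1-\epsilon$, and $\hat\pi^k$ and $\tilde m^k$ are consistent uniformly in $\mathbf x$. This implies our condition, since the supremum norm dominates $\tn{\cdot}$.
\item[Assumption 3] There, the bound $O_P(N^{-1}+\alpha_N^2+\nu_N^2)$ is stated for $\tn{\hat m^k-\tilde m^k}$ and is applied in the proof to its square. The bound is $O_P(N^{-1})$, so either reading implies our condition.
\end{description}
The fourth moments assumed in~\cite{li} imply our second moment. We need no counterpart of the conditional variance bound, or of Assumption~4 of~\cite{li} on the fold sizes.

\section{Deferred Proofs}
For a square-integrable random element $G$ of $\mathcal H$, expanding the square gives
\begin{equation}\label{eq:pyth}
\E\|G\|^2=\|\E G\|^2+\E\|G-\E G\|^2 .
\end{equation}
The last term is additive over independent summands, because the cross terms have mean zero.

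\subsection{Proof of Proposition \ref{prop}}\label{app:prop}
\begin{proof}
Assertion 1: The mean $\E[Z(t)]$ exists for almost every $t\in(0,1)$ by Fubini's theorem, and hence for every $t$ by monotonicity. As a function of $t$ it is non-decreasing, $\mathcal I$-valued and square-integrable. It therefore agrees a.e.\ with $\mu^{-1}$ for some $\mu\in\mathcal W_2(\mathcal I)$. By (F1) and \eqref{eq:pyth},
\[
\E[\mathbb D_2(\Y(d^i),v)^2]=\|\E Z-v^{-1}\|^2+\E\|Z-\E Z\|^2,
\]
so $\mu$ is the unique minimizer.

Assertion 2: Overlap makes $m$ well defined $F_\X$-a.e. Consistency and ignorability give, in turn, $m(\X)=\E[Z\mid D=d^i,\X]=\E[Z\mid\X]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{app:thm}
\begin{proof}
For a fold $k$, let $\E_k$ denote expectation given $(\hat\pi^k,\hat m^k)$, and put $a=\tn{\hat\pi^k-\pi}$ and $b=\tn{\hat m^k-m}$. The triangle inequality and Convergence Assumptions \ref{c2} and \ref{c3} give
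\begin{equation}\label{eq:ab}
a=o_P(1),\qquad b=o_P(1),\qquad ab\le\rho_\pi\rho_m+o_P(N^{-1/2}).
\end{equation}
Also $\pi(\X)\ge\epsilon$ a.s., because the constant $\tn{(\epsilon-\pi)_+}$ is at most $a$.

\medskip\noindent\underline{The product:} Define the true and fitted residuals
\[
U=\frac{A}{\pi(\X)}-1,\quad V=Z-m(\X),\qquad
\hat U=\frac{A}{\hat\pi^k(\X)}-1,\quad \hat V=Z-\hat m^k(\X),
\]
and let $W=\hat U\hat V-UV$. Note that $|U|,|\hat U|\le1/\epsilon$ and $\E\|V\|^2<\infty$. Since $A\Y^{-1}=AZ$, we have $\psi=Z+UV-\bigtriangleup$, and the summand of \eqref{eq:est} for $s\in\mathcal D_k$ equals
\[
Z_s+\hat U_s\hat V_s+\frac{A_s}{\hat\pi^k(\X_s)}\big(\hat\Y_s^{-1}-\Y_s^{-1}\big).
\]
By (F1) and Convergence Assumption~\ref{c1}, the last term has expected norm $o(N^{-1/2})$, uniformly in $s$. The same is then true of its average, so
\begin{equation}\label{eq:dec}
\hat\bigtriangleup_{DML}-\bigtriangleup-\frac1N\sum_{s=1}^N\psi_s=\sum_{k=1}^KT_k+o_P(N^{-1/2}),\qquad T_k=\frac1N\sum_{s\in\mathcal D_k}W_s .
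\end{equation}
The variable $W$ involves $Z$ only through $AZ=A\Y^{-1}$. By cross-fitting, the $W_s$ with $s\in\mathcal D_k$ are thus i.i.d.\ copies of $W$ given the fitted functions. As $N_k\le N$, Eqn.~\eqref{eq:pyth} yields\footnote{We work on the event $\{b<\infty\}$. It is determined by the fitted functions, and its probability tends to one.}
\begin{equation}\label{eq:key}
\E_k\|T_k\|^2\le\|\E_kW\|^2+N^{-1}\,\E_k\|W\|^2 .
\end{equation}

\medskip\noindent\underline{Its mean:} By ignorability, the two factors of each product are independent given $\X$ and the fitted functions, so their conditional means multiply. By Proposition~\ref{prop}(2) and Cauchy--Schwarz, $\E[UV]=0$ and
\begin{equation}\label{eq:mean}
\|\E_kW\|=\Big\|\E_k\Big[\Big(\frac{\pi(\X)}{\hat\pi^k(\X)}-1\Big)\big(m(\X)-\hat m^k(\X)\big)\Big]\Big\|\le\frac{ab}{\epsilon}.
\end{equation}

\medskip\noindent\underline{Its second moment:} From $W=\hat U(\hat V-V)+(\hat U-U)V$ we get
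\begin{equation}\label{eq:var}
\E_k\|W\|^2\le2b^2/\epsilon^2+2\,\E_k\|(\hat U-U)V\|^2=o_P(1).
\end{equation}
To justify the last equality, note that $\E|\hat U-U|^2\le\epsilon^{-4}\E[a^2]\to0$, since $a\le1$. Thus $\hat U-U$ is bounded and tends to zero in probability, while $V$ does not depend on $N$. Dominated convergence gives $\E\|(\hat U-U)V\|^2\to0$, and Markov's inequality applies.

\medskip\noindent\underline{The two assertions:} The ratio $\|T_k\|/(\E_k\|T_k\|^2)^{1/2}$, with $0/0=0$, has second moment at most one and is therefore bounded in probability. By \eqref{eq:key}--\eqref{eq:var}, $\|T_k\|=O_P(ab)+o_P(N^{-1/2})$. Together with \eqref{eq:ab} and \eqref{eq:dec}, this proves \eqref{eq:main}.

Finally, $\psi=Z+UV-\bigtriangleup$ is square-integrable, and it is centred by Proposition~\ref{prop}(1). By (F2), $N^{-1/2}\sum_s\psi_s$ has the stated Gaussian limit and in particular is $O_P(1)$. Assertion~1 now follows from \eqref{eq:main} by the triangle inequality, and Assertion~2 by Slutsky's lemma.
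\end{proof}

\begin{remark}
Assertion 1 holds even without Convergence Assumption~\ref{c2}(b), for square-integrable fitted regressions. Take $W=Z+\hat U\hat V-\bigtriangleup$ instead. Then \eqref{eq:dec} holds with the sum of the $\psi_s$ deleted, and \eqref{eq:key} and \eqref{eq:mean} are unchanged. Since $|\hat U|\le1/\epsilon$, we have $(\E_k\|W\|^2)^{1/2}\le C(1+b)$ for a constant $C$. Hence $T_k=O_P\big(ab+N^{-1/2}(1+b)\big)$. Substituting $a\le\rho_\pi$ and $b\le\rho_m+O_P(N^{-1/2})$ gives exactly the four terms of Assertion~1.
\end{remark}

\end{document}
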